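\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tZ}{\widetilde{\mathbf{Z}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\T}{\mathrm{T}}

\title{Stability of Persistence B-Spline Grids:\\ A Short Proof Based on One Scalar Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from persistence diagrams usually begins by turning them into vectors, and the vectors should move little when the diagrams do. The persistence B-spline grid (PBSG) of Dong, Lin and Zhou is the $h\times h$ control grid obtained after $N$ steps of an iterative spline fit. Its authors proved 1-Wasserstein stability by following the error from each step to the next. We give a short, self-contained proof with no error recursion. All $N$ steps together amount to evaluating one odd polynomial, whose size is at most $\sqrt N$ and whose slope is at most $N$ on $[-1,1]$. Both stability theorems follow under their original hypotheses, and the coefficients drop from order $N^2h^3$ to order $Nh$. An example shows that linear growth in $N$ cannot be avoided.
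\end{abstract}

\section{Introduction}

Persistent homology records the scales at which the holes of a data set appear and disappear \citep{edelsbrunner2010}. The record is a multiset in the plane, called a \emph{persistence diagram} (PD). Most learning algorithms need vectors instead, and a vector representation of PDs is called stable if it is Lipschitz with respect to a distance between diagrams.

\citet{dong2024} introduced the \emph{persistence B-spline grid} (PBSG). They attach a weight to every point of a PD, fit a bi-cubic spline to the weights by least-squares progressive-iterative approximation (LSPIA), and output the control grid. Their main result is the 1-Wasserstein stability of this vector, for both local and global weights. This paper gives a simpler proof of that result.

\subsection{Related Work}

Persistence images \citep{adams2017} are sums over the points of a PD, so their stability can be checked one point at a time. A PBSG depends nonlinearly on the whole diagram, and this is where the difficulty lies. Three lines of work are relevant.

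\textbf{Stability of PBSG}:
The only earlier proof we know is that of \citet{dong2024}; we refer throughout to the arXiv version. It derives a recurrence for the distance between two runs of LSPIA. To close the recurrence, it differentiates every entry of the Gram matrix, bounds the iterates by a second recurrence, and draws on spectral-radius estimates from a convergence analysis. We keep from that paper the mean value argument for the weights and replace the rest.

\textbf{Landweber iteration}:
LSPIA \citep{deng2014} is gradient descent for a least-squares problem \citep{rios2022}, that is, the iteration of \citet{landweber1951}. Its description by a polynomial filter is classical, as is the factor $\sqrt N$ for perturbed data \citep[Section~6.1]{engl1996}. Perturbations of the operator in this filter are studied in statistical learning; see, for example, \citet[Appendix~D]{baquet2026}.

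\textbf{Lipschitz functions of matrices}:
A scalar function keeps its Lipschitz constant when it is applied to symmetric matrices and distances are taken in the Frobenius norm (\citealp{kittaneh1985}; \citealp[Section~VII.5]{bhatia1997}). \citet{andersson2016} proved the analogue for singular values. Passing from a rectangular matrix to a symmetric block matrix is the Jordan--Wielandt device, used for odd functions by \citet[Appendix~E]{maciel2026}, among others. None of these tools is new here. The few lines of them that we need are proved below.

\subsection{Contributions of the Present Study}

We reduce the perturbation analysis of PBSG to two inequalities for the polynomial $(1-(1-\lambda^2)^N)/\lambda$. The resulting proof
(1) consists of two short lemmas, with no error recursion, no bounds on intermediate iterates and no estimate of Gram matrices;
(2) uses only textbook facts on B-splines, calculus and symmetric matrices; and
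(3) gives smaller coefficients, with the best possible order in $N$.

\section{Background}

In this section, we fix notation for splines and diagrams. For a matrix, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F\ge\|\cdot\|_2$ is the Frobenius norm. Identity and zero matrices are written $\bE$ and $\bO$.

\subsection{B-Spline Function}

Let $h\ge4$, and let $B_1,\dots,B_h$ be the cubic B-splines on $[0,1]$ with knots
\[
(\xi_1,\dots,\xi_{h+4})=\Big(0,0,0,0,\tfrac1{h-3},\dots,\tfrac{h-4}{h-3},1,1,1,1\Big).
\]
We use the following standard facts \citep[Chapter~2]{piegl1997}. The $B_i$ are nonnegative and sum to $1$, and so do the quadratic B-splines $Q_2,\dots,Q_h$ on the same knots. Each $B_i$ is continuously differentiable, with $B_i'=q_i-q_{i+1}$, where $q_1=q_{h+1}=0$ and $q_i=3Q_i/(\xi_{i+3}-\xi_i)$ for $2\le i\le h$. These denominators are at least $1/(h-3)$, so
\begin{equation}\label{eq:slope}
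\sum_i|B_i'|\le2\sum_iq_i\le6(h-3).
\end{equation}
We write $\bb(s,t)=\big(B_i(s)B_j(t)\big)_{i,j}\in\mathbb R^{h^2}$. Its entries are nonnegative and sum to $1$.

\subsection{Persistence Diagrams}

A PD is a finite multiset of points $\bP=(x,y)$ above the diagonal, and $w=y-x$ is the \emph{persistence} of $\bP$. A matching of two PDs pairs each point with a point of the other PD or with a point of the diagonal. The \emph{1-Wasserstein distance} $W_1$ is the least total $\ell^\infty$-length of a matching.

\section{Method and Algorithm}

In this section, we recall the construction of \citet{dong2024} for a diagram $\{\bP_l=(x_l,y_l)\}_{l=1}^M$.

\begin{assumption}\label{as:bounded}
There are fixed $c\in\mathbb R$ and $m>0$ such that all points considered satisfy $c\le x\le c+m$ and $0\le y-x\le m$.
\end{assumption}

\subsection{Coordinate Transformation and Eminence Functions}

The point $\bP_l$ is placed at $(s_l,t_l)=((x_l-c)/m,\,w_l/m)\in[0,1]^2$. Its weight, called the \emph{eminence value}, is
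\[
z_l=\mathcal E_L(w_l)\quad\text{(local case)},\qquad\text{or}\qquad
z_l=\sum_{j=1}^Mw_j\,\mathcal K(\bP_l-\bP_j)\quad\text{(global case)}.
\]
Here $\mathcal E_L:\mathbb R\to\mathbb R$ and $\mathcal K:\mathbb R^2\to\mathbb R$ are differentiable functions for which
\[
L_0=\sup|\mathcal E_L|,\qquad L_1=\sup|\mathcal E_L'|,\qquad
K_0=\sup|\mathcal K|,\qquad K_1=\sup\|\nabla\mathcal K\|_2
\]
are finite. The \emph{eminence vector} is $\bZ=(z_1,\dots,z_M)^\T$.

\subsection{Persistence B-Spline Grid}

The \emph{collocation matrix} $\bB$ is the $M\times h^2$ matrix with rows $\bb(s_l,t_l)$. LSPIA uses a constant $C$ that bounds its column sums,
\begin{equation}\label{eq:C}
C\ge\max_{j}\sum_{l=1}^M\bB_{lj},
\end{equation}
and computes
\begin{equation}\label{eq:lspia}
\tZ_{(0)}=\mathbf 0,\qquad
\tZ_{(k+1)}=\tZ_{(k)}+\frac1C\,\bB^\T\big(\bZ-\bB\tZ_{(k)}\big).
\end{equation}
For a fixed $N\ge1$, the \emph{vector of PBSG} is $\tZ_{(N)}$.

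\section{Stability of Vectorizing Representation}\label{sec:stab}

The proof has three steps.
\begin{itemize}
\item[(1)] We bound the change in the inputs $\bB$ and $\bZ$.
\item[(2)] We bound the change in the output of LSPIA through one scalar polynomial.
\item[(3)] We substitute the first bound into the second.
\end{itemize}

Let $PD^{(i)}=\{\bP^{(i)}_l\}_{l=1}^M$, $i=1,2$, be processed with the same parameters, where $C$ satisfies \eqref{eq:C} for both. For any quantity $X$ attached to a diagram, put $\Delta X=X^{(1)}-X^{(2)}$. Let
\[
\bd=(d_1,\dots,d_M),\qquad d_l=\|\Delta\bP_l\|_\infty .
\]
The standing hypothesis of \citet[Section~4]{dong2024} is that pairing equal indices is an optimal matching, that is,
\begin{equation}\label{eq:match}
W_1(PD^{(1)},PD^{(2)})=\|\bd\|_1 .
\end{equation}
Our estimates hold for every indexing and involve only $\|\bd\|_2\le\|\bd\|_1$. Hypothesis \eqref{eq:match} is used only to restate them in terms of $W_1$.

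\subsection{Stability of Collocation Matrices and Eminence Values}

\begin{lemma}\label{lem:input}
We have $\|\Delta\bB\|_F\le\frac{18(h-3)}{m}\|\bd\|_2$. Moreover,
\begin{align*}
\|\bZ^{(1)}\|_2&\le\sqrt M\,L_0, & \|\Delta\bZ\|_2&\le2L_1\|\bd\|_2 &&\text{in the local case},\\
\|\bZ^{(1)}\|_2&\le M^{3/2}mK_0, & \|\Delta\bZ\|_2&\le2M(K_0+\sqrt2\,mK_1)\|\bd\|_2 &&\text{in the global case}.
\end{align*}
\end{lemma}

\begin{proof}
Note that $|\Delta w_l|\le2d_l$, and hence $|\Delta s_l|+|\Delta t_l|\le3d_l/m$. By \eqref{eq:slope}, both partial derivatives of $\bb$ have $1$-norm, and so $2$-norm, at most $6(h-3)$. Thus row $l$ of $\Delta\bB$ has $2$-norm at most $18(h-3)d_l/m$, which gives the first claim.

In the local case, $|z_l|\le L_0$ and $|\Delta z_l|\le2L_1d_l$. In the global case, $|z_l|\le MmK_0$. The argument $\bP_l-\bP_j$ moves by at most $\sqrt2(d_l+d_j)$ in $2$-norm, so
\[
|\Delta z_l|\le\sum_{j=1}^M\big(2K_0d_j+\sqrt2\,mK_1(d_l+d_j)\big)
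=(2K_0+\sqrt2\,mK_1)\|\bd\|_1+\sqrt2\,mK_1Md_l .
\]
Take the $2$-norm over $l$ and use $\sqrt M\,\|\bd\|_1\le M\|\bd\|_2$.
\end{proof}

\subsection{Stability on LSPIA}

The next lemma treats all $N$ steps at once.

\begin{lemma}\label{lem:core}
We have
\[
\big\|\Delta\tZ_{(N)}\big\|_2\le\frac NC\,\|\Delta\bB\|_F\,\|\bZ^{(1)}\|_2+\sqrt{\frac NC}\,\|\Delta\bZ\|_2 .
\]
\end{lemma}

\begin{proof}
Let $g(\lambda)=\sum_{k=0}^{N-1}(1-\lambda^2)^k$ and $f(\lambda)=\lambda g(\lambda)$. Then $\lambda f=1-(1-\lambda^2)^N$, and differentiating this gives $f'=2N(1-\lambda^2)^{N-1}-g$. On $[-1,1]$ we have $0\le N(1-\lambda^2)^{N-1}\le g\le N$, and therefore
\begin{equation}\label{eq:scalar}
f^2=(\lambda f)\,g\le N,\qquad |f'|\le g\le N .
\end{equation}

For either diagram, put $\bA=\bB/\sqrt C$. By \eqref{eq:lspia},
\begin{equation}\label{eq:closed}
\tZ_{(N)}=\frac{1}{\sqrt C}\,\bF\bZ,\qquad\text{where}\quad \bF=\sum_{k=0}^{N-1}(\bE-\bA^\T\bA)^k\bA^\T .
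\end{equation}
The matrix $\bF$ is a block of a value of $f$:
\[
\bH=\begin{pmatrix}\bO&\bA^\T\\ \bA&\bO\end{pmatrix},\qquad
\bH^2=\begin{pmatrix}\bA^\T\bA&\bO\\ \bO&\bA\bA^\T\end{pmatrix},\qquad
f(\bH)=\begin{pmatrix}\bO&\bF\\ \bF^\T&\bO\end{pmatrix}.
\]
The rows of $\bB$ are probability vectors, so convexity and \eqref{eq:C} give $\|\bB\bv\|_2^2\le\sum_{l,j}\bB_{lj}v_j^2\le C\|\bv\|_2^2$ for every $\bv$. Hence $\|\bH\|_2=\|\bA\|_2\le1$, and \eqref{eq:scalar} applies to the eigenvalues of the symmetric matrix $\bH$. In particular, $\|\bF\|_2\le\|f(\bH)\|_2\le\sqrt N$.

Let $\{\bu_i\}$ and $\{\bv_j\}$ be orthonormal eigenbases of $\bH^{(1)}$ and $\bH^{(2)}$, with eigenvalues $\lambda_i$ and $\mu_j$. By \eqref{eq:scalar},
\[
\big|\bu_i^\T\big(f(\bH^{(1)})-f(\bH^{(2)})\big)\bv_j\big|
=|f(\lambda_i)-f(\mu_j)|\,|\bu_i^\T\bv_j|
\le N|\lambda_i-\mu_j|\,|\bu_i^\T\bv_j|
=N\big|\bu_i^\T(\Delta\bH)\bv_j\big| .
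\]
Squaring and summing over $i,j$ gives $2\|\Delta\bF\|_F^2\le2N^2\|\Delta\bA\|_F^2$, so $\|\Delta\bF\|_2\le N\|\Delta\bB\|_F/\sqrt C$. The lemma now follows from
\[
\sqrt C\,\Delta\tZ_{(N)}=(\Delta\bF)\,\bZ^{(1)}+\bF^{(2)}\Delta\bZ .\qedhere
\]
\end{proof}

\subsection{Stability of PBSG}

In each theorem below, the second assertion is the corresponding theorem of \citet[Section~4.3]{dong2024}, with its original coefficient. As there, $\alpha$ denotes the number $2(h-3)$. Since $h\ge4$ and $N\ge1$,
\begin{equation}\label{eq:compare}
18(h-3)\le4\sqrt2\,\alpha h\,\big(2h(N-1)+1\big).
\end{equation}

\begin{theorem}[Stability for Local Eminence Function]\label{thm:local}
In the local case,
\begin{equation}\label{eq:local}
\big\|\Delta\tZ_{(N)}\big\|_2\le
\left(\frac{18N(h-3)\sqrt M}{mC}\,L_0+2\sqrt{\frac NC}\,L_1\right)\|\bd\|_2 .
\end{equation}
In particular, if $C\ge M$ and \eqref{eq:match} holds, then $\|\Delta\tZ_{(N)}\|_2\le C_{loc}\,W_1(PD^{(1)},PD^{(2)})$, where
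\[
C_{loc}=\frac{2N}{\sqrt C}\left[2\sqrt2\,\frac{\alpha h}{m}\big(2h(N-1)+1\big)L_0+L_1\right].
\]
\end{theorem}

\begin{proof}
Substituting Lemma~\ref{lem:input} into Lemma~\ref{lem:core} gives \eqref{eq:local}. For the second assertion, use \eqref{eq:compare}, $\sqrt M/C\le1/\sqrt C$, $\sqrt N\le N$ and $\|\bd\|_2\le\|\bd\|_1$.
\end{proof}

\begin{theorem}[Stability for Global Eminence Function]\label{thm:global}
In the global case,
\begin{equation}\label{eq:global}
\big\|\Delta\tZ_{(N)}\big\|_2\le
\left(\frac{18N(h-3)M^{3/2}}{C}\,K_0+2M\sqrt{\frac NC}\,\big(K_0+\sqrt2\,mK_1\big)\right)\|\bd\|_2 .
\end{equation}
In particular, if $C\ge M^2$ and \eqref{eq:match} holds, then $\|\Delta\tZ_{(N)}\|_2\le C_{glob}\,W_1(PD^{(1)},PD^{(2)})$, where
\[
C_{glob}=4\sqrt2\,\alpha hN\big(2h(N-1)+1\big)K_0+4NmK_1+2NK_0 .
\]
\end{theorem}

\begin{proof}
The same substitution gives \eqref{eq:global}. For the second assertion, use \eqref{eq:compare}, $M^{3/2}\le C$, $M\le\sqrt C$, $\sqrt N\le N$ and $\|\bd\|_2\le\|\bd\|_1$.
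\end{proof}

\section{Examples}

The proof is now complete. In this section, two examples with $c=0$ and $m=1$ mark the limits of the result.

\subsection{Growth of Stability Coefficients}

Let $h=4$ and $M=C=5$, and choose $\mathcal E_L$ with $\mathcal E_L(w)=w^4$ on $[0,1]$. Let $PD^{(1)}=\{(0,l/5)\}_{l=1}^5$, and obtain $PD^{(2)}$ by moving the last point to $(\varepsilon,1+\varepsilon)$. For small $\varepsilon>0$, hypothesis \eqref{eq:match} holds with $W_1=\varepsilon$.

Consider the basis function $B_2(s)B_4(t)=3s(1-s)^2t^3$. It vanishes at all data points of both diagrams except the moved one. By \eqref{eq:lspia}, its coefficient after $N$ steps is $0$ for $PD^{(1)}$ and
\[
\tfrac35\,\varepsilon(1-\varepsilon)^2\sum_{k=0}^{N-1}r_k(\varepsilon)
\]
for $PD^{(2)}$. Here $r_k(\varepsilon)$ is the last entry of the residual $\bZ-\bB\tZ_{(k)}=(\bE-\bA\bA^\T)^k\bZ$ of $PD^{(2)}$. Letting $\varepsilon\to0$, we see that every valid stability coefficient is at least $\frac35\big|\sum_{k<N}r_k(0)\big|$.

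The eigenvalues of $\bA\bA^\T$ lie in $[0,1]$, so as $k\to\infty$ the residual tends to the orthogonal projection of $\bZ$ onto $\ker\bB^\T$. At $\varepsilon=0$, this kernel consists of the vectors that annihilate all cubics sampled at five equally spaced points. It is spanned by $\bu=(1,-4,6,-4,1)^\T$. Since $\bu^\T\bZ=24/625$ and $\|\bu\|_2^2=70$, we get $r_k(0)\to24/(625\cdot70)>0$. Thus the stability coefficient grows at least linearly in $N$, matching the order in \eqref{eq:local}.

\subsection{Role of the Matching Hypothesis}

Let $N=1$, $M=2$ and $C=4$, and take $\mathcal E_L\equiv1$ or $\mathcal K\equiv1$. The diagrams
\[
PD^{(1)}=\{(0,1),(0,\varepsilon)\},\qquad PD^{(2)}=\{(0,1),(1,1+\varepsilon)\}
\]
have $W_1\le\varepsilon$, since their second points can be matched to the diagonal. All eminence values equal a common number $z$, which is $1$ in the local case and $1+\varepsilon$ in the global case. Hence $\Delta\tZ_{(1)}=\frac z4\big(\bb(0,\varepsilon)-\bb(1,\varepsilon)\big)$, whose norm tends to $\sqrt2/4$ as $\varepsilon\to0$. The hypothesis \eqref{eq:match} of \citet{dong2024} therefore cannot be dropped from either $W_1$ statement.

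\section{Discussion}

We derived both stability theorems for PBSG from the scalar bounds \eqref{eq:scalar}. The splines enter only through their partition of unity and the slope bound \eqref{eq:slope}.

The gain in $N$ comes from treating the sum in \eqref{eq:closed} as a whole. If instead the factors of each term are exchanged one at a time, one gets $\|\Delta\bF\|_2\le\sum_{k<N}(2k+1)\|\Delta\bA\|_2=N^2\|\Delta\bA\|_2$. This is the order reached by the original step-by-step comparison. The gain in $h$ comes from estimating whole rows of $\bB$ rather than single entries.

The new proof also repairs a small slip. The original argument uses $|B_i'|\le\alpha=2(h-3)$, which fails at the repeated end knots, where $B_1'(0)=-3(h-3)$. We do not use that bound, so Theorems~\ref{thm:local} and~\ref{thm:global} confirm that the coefficients stated by \citet{dong2024} are valid as they stand.

\end{document}
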